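# The exact limit of the circulation method for inverse flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $l_1$ inverse problem of an integer minimum cost flow problem whose objective has one extra term. This term is a fixed integer-valued function $f$, with finite domain, of the net inflows at a fixed set of nodes. Without it, the inverse problem is known to reduce to a minimum cost circulation problem. We classify all such $f$. If $f$ is M-convex, one circulation problem still suffices, and integer data give an integer optimal adjustment. For every other $f$, each rational polytope is affinely isomorphic to the set of optimal adjustments of some instance with bounded integer data. The decision version is then equivalent in linear time to linear programming feasibility, and optimal values can have exponentially large denominators, although the forward problem needs only a constant number of minimum cost flow computations. The same condition on $f$ separates a negative cycle test from general linear programming in the decision versions of the $l_\infty$ problem and of the restricted problem, where some costs cannot be changed.

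*Keywords:* Inverse problem; Linear programming; Minimum cost flow; Assignment problem; M-convex function; Universality

*AMS classification:* 90C05, 90C27, 90C35, 52B12, 68Q17

## 1. Introduction

An inverse optimization problem asks for the smallest change of a cost vector after which a prescribed feasible solution is optimal. Such problems are used to correct uncertain costs from an observed decision, or to set tolls that make a desired decision attractive. Their study in networks goes back to Burton and Toint [3], and a survey is given in [11].

Zhang and Liu [19] wrote the $l_1$ inverse of an LP problem as another LP problem. They found that for flows a general LP solver is unnecessary: the inverse minimum cost flow problem is dual to a circulation problem, and the inverse assignment problem is solved by the assignment problem itself. Reductions to network flows were later obtained for matroid intersection [4] and submodular flows [5]. Frank and Murota [9] gave a min-max formula for integer inverse problems over box-TDI polyhedra. For a general polynomially solvable problem with linear costs, Ahuja and Orlin [1] solved the inverse problem by the ellipsoid method. The results on circulations are all sufficient conditions. They do not say how far the method extends, or how hard the inverse problem becomes where the method stops.

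We answer both questions for integer flow problems with an arbitrary extra cost or constraint $f$ on a fixed number of nodes. We assume that $f$ is integer-valued on a finite domain. The forward problem is then easy for every $f$, since it splits into a constant number of ordinary flow problems. The inverse problem has exactly two kinds of behaviour.

- If $f$ is M-convex in the sense of Murota [15], it is solved by one circulation problem.
- If $f$ is not M-convex, it contains all of linear programming. A system $A\xi\le\beta$, $\xi\ge0$ of size $N$ can be turned in $O(N)$ time into an instance with bounded data whose optimal value tells whether the system is feasible. If the solutions form a nonempty polytope, the optimal adjustments form an affine copy of it.

So M-convex flows are the largest class of this form to which the integer circulation method extends, and there is no intermediate class, such as a half-integral one. The second case is reached by a single arc with a nonconvex cost, or by a single product term in an assignment problem.

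The first case follows routinely from Murota's optimality criteria by the argument of [19], and our contribution is the second. Its closest predecessors are the following. Gul and Stacchetti [10] proved that gross substitutes valuations form a maximal class for the existence of equilibrium prices, and Lemma 4.1 is in that spirit. Bérczi, Mendoza-Cadena and Varga [2] found fractional optima in inverse problems with two cost vectors. Itai [12] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [8] did so in nearly linear time for polynomially bounded programs. Representations of arbitrary polytopes by other special LP problems appear in [7, 17].

Our construction also rests on two commodities. However, an inverse problem gives both of them the same costs and lets every arc be changed at the same price, and the polytope must appear among the adjustments. We therefore give a direct construction.

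Section 2 formulates the problem and writes it as an LP problem. Section 3 treats M-convex functions. Section 4 extracts a nonconvex two-terminal network from any other function, and Section 5 uses it to prove the main theorems. Sections 6 and 7 deal with assignment problems and restricted problems.

## 2. General inverse flow problems

Let $\mathcal T$ be a finite set of *terminals*, and let $f:\mathbb Z^{\mathcal T}\to\mathbb Z\cup\{+\infty\}$. We assume that $\operatorname{dom}f=\{y\mid f(y)<+\infty\}$ is finite and nonempty, and that $\sum_i y_i=0$ on it.

Take a directed graph $(\mathcal V,\mathcal A)$ with $m$ arcs and $\mathcal T\subseteq\mathcal V$, and integer vectors $b$, $c$ and $l\le u$. Write $(\partial x)_i$ for the inflow minus the outflow of $x$ at node $i$. The forward problem is

$$
(\mathrm F_f)\qquad \min\{cx+f(y)\mid \partial x=b+y,\ \ l\le x\le u,\ \ x \text{ integer}\},
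$$

where $y_i=0$ for $i\notin\mathcal T$. The flow $x$ determines $y$. The constraints fix the sum of the $y_i$, so the zero-sum assumption is only a normalization.

A cost or constraint on a few arcs with bounded flows also has this form. Replace each such arc $(i,j)$ by arcs $(i,i')$ and $(j',j)$, where $i',j'$ are new terminals, and let $f$ require $y_{i'}=-y_{j'}$.

Let $x^0$ be feasible, with associated vector $y^0\in\operatorname{dom}f$. Let $\mathcal F(x^0)$ be the set of real vectors $\tilde c$ under which $x^0$ is optimal. The inverse problem is

$$
(\mathrm I_f)\qquad \min\{\|\tilde c-c\|\mid \tilde c\in\mathcal F(x^0)\}.
$$

The norm is the unweighted $l_1$ norm, except in Section 7. Every arc cost may change, and $f$ does not. The *decision version* asks whether the minimum is at most a given rational number.

The *size* of an instance, or of a linear system, is the number of its nodes and arcs, or rows and columns, plus the total binary length of its nonzero data. Running times refer to a random access machine that holds an index in one word. Constants in $O(\cdot)$ may depend on $f$.

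For $\pi\in\mathbb R^{\mathcal V}$ and $e=(i,j)$, put $\Delta_e\pi=\pi_j-\pi_i$. We write $a^+=\max\{a,0\}$, and $\chi_i$ for the $i$th unit vector.

**Lemma 2.1.** *A vector $\tilde c$ belongs to $\mathcal F(x^0)$ if and only if, for each $y\in\operatorname{dom}f$, there is a vector $\pi=\pi^y$ with*

$$
\sum_{e}\Big[(u_e-x^0_e)(\Delta_e\pi-\tilde c_e)^+ +(x^0_e-l_e)(\tilde c_e-\Delta_e\pi)^+\Big]\le f(y)-f(y^0)+\pi(y-y^0). \tag{2.1}
$$

**Proof.** Fix $y$, and denote the left side of (2.1) by $D(\pi)$. The real flows with $\partial x=b+y$ and $l\le x\le u$ form an integer polytope, possibly empty. On this polytope,

$$
\tilde c(x-x^0)=\pi(y-y^0)+\sum_e(\tilde c_e-\Delta_e\pi)(x_e-x_e^0).
$$

By LP duality, the minimum of $\tilde c(x-x^0)$ equals $\sup_\pi\{\pi(y-y^0)-D(\pi)\}$. The supremum is attained if the polytope is nonempty, and is $+\infty$ otherwise. Finally, $x^0$ is optimal exactly when this value is at least $f(y^0)-f(y)$ for all $y$. $\square$

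Replacing the positive parts in (2.1), and the absolute values in the objective, by auxiliary variables gives the following result.

**Theorem 2.2.** *For fixed $f$, problem $(\mathrm I_f)$ can be written in linear time as an LP problem of linear size.*

The forward problem requires only $|\operatorname{dom}f|$ minimum cost flow computations. For polynomially bounded data, these take almost linear time [6].

## 3. Inverse problems with an M-convex term

The function $f$ is *M-convex* if, for all $y,y'\in\operatorname{dom}f$ and every $i$ with $y_i>y'_i$, there is a $j$ with $y_j<y'_j$ such that

$$
f(y)+f(y')\ge f(y-\chi_i+\chi_j)+f(y'+\chi_i-\chi_j).
$$

With such functions, $(\mathrm F_f)$ includes convex cost flows, matroid intersection and submodular flows. We need three known results, which can be found in [15, Chapters 6 and 9]. For the third, see also [16].

**Lemma 3.1.** (a) *Let $f$ be M-convex. Then $\tilde c\in\mathcal F(x^0)$ if and only if there is a $\pi$ such that $y^0$ minimizes $f(y)+\pi y$ and, for every arc $e$,*

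$$
x^0_e<u_e\Rightarrow\Delta_e\pi\le\tilde c_e,\qquad x^0_e>l_e\Rightarrow\Delta_e\pi\ge\tilde c_e. \tag{3.1}
$$

(b) *Let $f$ be M-convex. Then $y^0$ minimizes $f(y)+\pi y$ if and only if*

$$
\pi_j-\pi_i\le f_{ij}:=f(y^0+\chi_i-\chi_j)-f(y^0),\qquad i,j\in\mathcal T. \tag{3.2}
$$

(c) *If $f$ is not M-convex, there are $y',y''\in\operatorname{dom}f$ and $p\in\mathbb R^{\mathcal T}$ such that, with $d=y''-y'$,*

$$
f(y'')+pd<f(y'), \tag{3.3}
$$

$$
f(y'+\chi_i-\chi_j)+p_i-p_j\ge f(y')\quad\text{whenever } d_i>0>d_j. \tag{3.4}
$$

Define an auxiliary network $G^0$ on $\mathcal V$. An arc $e=(i,j)$ with $x^0_e<u_e$ gives an arc $(i,j)$ of cost $c_e$. An arc $e=(i,j)$ with $x^0_e>l_e$ gives an arc $(j,i)$ of cost $-c_e$. These arcs have capacity 1. In addition, each finite $f_{ij}$ with $i\ne j$ gives an uncapacitated arc $(i,j)$ of cost $f_{ij}$.

**Theorem 3.2.** *If $f$ is M-convex, the optimal value of $(\mathrm I_f)$ is minus the minimum cost of a circulation in $G^0$, and $(\mathrm I_f)$ has an integer optimal solution.*

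**Proof.** Fix $\pi$. As in [19], the vector closest to $c$ that satisfies (3.1) is

$$
c^\pi_e=\begin{cases}c_e,&\text{if } c_e \text{ satisfies (3.1)},\\ \Delta_e\pi,&\text{otherwise.}\end{cases} \tag{3.5}
$$

By Lemma 3.1, problem $(\mathrm I_f)$ therefore amounts to minimizing

$$
\sum_{x^0_e<u_e}(\Delta_e\pi-c_e)^+ +\sum_{x^0_e>l_e}(c_e-\Delta_e\pi)^+
$$

subject to (3.2). These constraints are consistent, as one sees by applying Lemma 3.1 with $l=u=x^0$. This minimization is the LP dual of the circulation problem on $G^0$. By total unimodularity it has an integer optimal $\pi$. $\square$

The resulting method is as follows.

*Step 1:* Evaluate the numbers $f_{ij}$ and form $G^0$.

*Step 2:* Find a minimum cost circulation in $G^0$ and integer optimal potentials $\pi$.

*Step 3:* Return the vector (3.5).

The method uses at most $|\mathcal T|^2+1$ values of $f$, so it also applies when $f$ is given by an oracle.

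## 4. Functions that are not M-convex

Consider a network $\Gamma$ with bounded integer flows and two distinguished nodes $s,t$, at which no balance equations are imposed. Its objective is $cx$ plus a fixed function of its flow, which may take the value $+\infty$. Let $x^0$ be a feasible flow of $\Gamma$, and let $\delta$ be a positive integer. We call $(\Gamma,x^0)$ a *switch of strength $\delta$* if the following hold.

- Compared with $x^0$, every feasible flow carries $\tau\in\{-1,0,1\}$ additional units from $t$ to $s$.
- The least objective value for a given $\tau$, minus that of $x^0$, equals $0,\,0,\,-\delta$ for $\tau=-1,\,0,\,1$ respectively.

Thus a switch acts like one arc whose cost is not convex at the present flow.

**Lemma 4.1.** *If $f$ is not M-convex, there is a switch with integer data whose constraints and objective have the form $(\mathrm F_f)$, with $s,t\notin\mathcal T$.*

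**Proof.** Take $y',y'',d$ and $p$ from Lemma 3.1(c). The finite inequalities in (3.4) are difference constraints on $p$ with integer right sides, so they define an integer polyhedron. The strict inequality (3.3) holds at some point of this polyhedron, hence also at an integer point. We may therefore assume that $p$ is integer.

Put $r=\sum_i d_i^+$. The nodes are $\mathcal T\cup\{s,t,o\}$, with $b_i=-y'_i$ on $\mathcal T$ and $b_o=0$. If $d_i>0$, add an arc $(o,i)$ with bounds $[0,d_i]$ and cost $p_i$. If $d_j<0$, add an arc $(j,s)$ with bounds $[0,-d_j]$ and cost $-p_j$.

The net inflow at the terminals is $y-y'$. Its components sum to zero, so the two groups of arcs carry the same total $q\in\{0,\dots,r\}$. Let $\psi(q)$ be the least value of $p(y-y')+f(y)-f(y')$ for this total. By (3.3) and (3.4),

$$
\psi(0)=0,\qquad \psi(1)\ge0,\qquad \psi(r)<0.
$$

Some values of $\psi$ may be infinite. Put $\Lambda=-\min_q\psi(q)>0$, and add arcs $(o,s)$ and $(s,o)$ with bounds $[0,r]$ and cost $\Lambda$. Relative to $f(y')$, the least cost of sending $k\in\{0,\dots,r\}$ units from $o$ to $s$ is now the finite number

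$$
\Psi(k)=\min_q\{\psi(q)+\Lambda|k-q|\}.
$$

By the choice of $\Lambda$, we still have $\Psi(0)=0$, $\Psi(1)\ge0$ and $\Psi(r)<0$. Hence $\Psi$ is not convex, and for some $k$ with $0<k<r$,

$$
\delta:=2\Psi(k)-\Psi(k-1)-\Psi(k+1)>0.
$$

Finally, add an arc $(t,o)$ with bounds $[k-1,k+1]$ and cost $\Psi(k-1)-\Psi(k)$. Let $x^0$ be a cheapest flow with $k$ units on this arc. The three relative costs are then $0,0,-\delta$. $\square$

A small example shows how such a nonconvexity affects the inverse problem.

**Example 4.2.** Take the circulation problem with arcs

$$
(s,1),\ (1,2),\ (2,s),\ (1,3),\ (3,4),\ (4,t),\ (t,3),\ (4,2),\ (s,t),\ (t,s),
$$

all with bounds $[0,1]$. Let $c_{12}=c_{st}=c_{ts}=-1$, and let the other costs be 0. Forbid the joint use of $(s,t)$ and $(t,s)$, and take $x^0=0$.

The permitted negative cycles are $s12s$, $s134ts$ and $st342s$, each of cost $-1$. No arc lies on all three, so the adjustment is at least $3/2$. Raising $c_{s1}$, $c_{2s}$ and $c_{34}$ by $1/2$ attains this bound.

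## 5. Representing LP problems as inverse problems

A *normal system* has variables $z_0,\dots,z_D$, the conditions $z_0=0$, $z_1=1$ and $0\le z_i\le1$, and equations of the form

$$
z_{i_1}+z_{i_2}=z_{i_3}+z_{i_4}, \tag{5.1}
$$

in which indices may repeat. The next lemma uses the standard device of binary expansion, as in [7, 12, 17].

**Lemma 5.1.** *Let $A\xi\le\beta$, $\xi\ge0$ be an integer system of size $N$, and put*

$$
P=\{\xi\mid A\xi\le\beta,\ 0\le\xi\le2^N\}.
$$

*Then $P$ is nonempty if the system is feasible, and $P$ is the whole solution set if that set is bounded. In $O(N)$ time one can construct a normal system whose solution set is mapped bijectively onto $2^{-N}P$ by a coordinate projection.*

**Proof.** Every subdeterminant of $(A\ \beta)$ has absolute value at most $\prod(1+|a|)\le2^N$, where $a$ runs over the entries. By Cramer's rule all vertices of the solution set lie in $P$. This gives the first assertion.

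Introduce variables $\zeta=2^{-N}\xi$. One equation (5.1) defines a new variable as the average of two old ones. Starting from $z_1$ and averaging $N$ times with $z_0$, we obtain a variable $\varepsilon=2^{-N}$. It remains to express the rows of $A\zeta\le\beta\varepsilon$.

In a given row, move terms across so that all coefficients are positive, and expand the coefficients in binary. Each side becomes a sum of terms $2^hv$, where $v$ is a variable. An empty side is written as $z_0$.

For $h=0,1,\dots$, pair off the terms of weight $2^h$ on each side, adding a term $2^hz_0$ if their number is odd. Replace each pair by $2^{h+1}$ times its average. Stop when each side has one term and the two weights agree. The row now reads $v\le v'$. We write this as $v+v''=v'+z_0$ with a new variable $v''$.

Each pairing reduces the number of terms, apart from at most one pairing per side and per value of $h$. The number of values of $h$ is linear in the size of the row. The total work is therefore $O(N)$.

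All new variables are affine functions of $\zeta$. The averages automatically lie in $[0,1]$, and $v''$ does so exactly when the row holds. $\square$

Now fix a switch $\Gamma$ of strength $\delta$ and a normal system. For every $i$, add to the system the *trivial equation* $z_i+z_i=z_i+z_i$. We construct a network, called the *body*, which meets $\Gamma$ only in $s$ and $t$.

Each equation (5.1) gives two *strings*, one for $(i_1,i_2,i_3,i_4)$ and one for $(i_3,i_4,i_1,i_2)$. The string for $(i_1,i_2,i_3,i_4)$ is a cyclic sequence of ten new *positions* $w_1,\dots,w_{10}$, with labels

$$
0,\ i_1,\ 0,\ i_2,\ 0,\ 1,\ i_3,\ 1,\ i_4,\ 1. \tag{5.2}
$$

Each position $w$ has two nodes $w'$ and $w''$, which carry its label. We give $s$ the label 0 and $t$ the label 1. There are four kinds of arcs.

(i) *String arcs* $(w_j'',w_{j+1}')$, where $w_{11}=w_1$. The last arc, with $j=10$, costs $3\delta$, and the others cost 0. We call the arc *rising* if $j$ is odd and *falling* if $j$ is even.

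(ii) *Cross arcs* $(w'',w')$ of cost 0, one for each position.

(iii) *Links* of cost $-5\delta$. Arrange all positions with label $i$ in a cyclic order, and add a link $(w',v'')$ whenever $v$ follows $w$. Together with the cross arcs, these links form a directed cycle, the *ring* $R_i$.

For each $i$, choose one string of the trivial equation of $z_i$, and let its $w_1$ directly follow its $w_3$ in $R_0$. Call the resulting link $e_i=(w_3',w_1'')$. Subdivide some other link of $R_0$ by $s$, and some link of $R_1$ by $t$. Both halves count as links of cost $-5\delta$.

(iv) *Pin arcs* of cost 0, forming one directed cycle through $s$ and the nodes $w_1''$ of all strings.

The body is strongly connected, since every ring meets a string and every string meets $R_0$. Its arcs have bounds $[0,1]$, and $x^0=0$ on them. We put $b=\partial x^0$ at all its nodes, including $s$ and $t$. Thus the body must carry $\tau$ units from $s$ to $t$ when the switch is in state $\tau$.

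Let $\kappa$ be $5\delta$ times the number of links.

The idea is that optimality of $x^0$ requires two potentials, one for $\tau=1$ and one for $\tau=-1$. An adjustment of norm $\kappa$ is used up by the rings, which forces the difference of these potentials to be constant on each ring. The constants are the numbers $\delta z_i$, and each string bounds their total rise along (5.2).

**Lemma 5.2.** *For $z\in[0,1]^{D+1}$ with $z_0=0$ and $z_1=1$, let $\nu(z)$ be the sum of the absolute errors in the equations (5.1). There is a vector $c(z)\in\mathcal F(x^0)$ with*

$$
\|c(z)-c\|=\kappa+\delta\nu(z),\qquad c(z)_{e_i}=\delta z_i\quad(i=0,\dots,D).
$$

*It is integer if $\delta z$ is integer.*

**Proof.** Let $h$ take the value $\delta z_i$ on all nodes with label $i$. Then $\Delta_eh\ge0$ on rising arcs and $\Delta_eh\le0$ on falling arcs. On the string (5.2),

$$
\sum_{e\text{ rising}}\Delta_eh=\delta(3+z_{i_1}+z_{i_2}-z_{i_3}-z_{i_4})\le5\delta. \tag{5.3}
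$$

Define $\pi^-$ as follows. It is 0 at $s$, at $t$ and at every first position, and it has the same value at the two nodes of any position. Along a string, $\Delta_e\pi^-=-\Delta_eh$ on rising arcs, and $\Delta_e\pi^-=0$ on falling arcs other than the last. By (5.3), all its values lie in $[-5\delta,0]$. Put $\pi^+=\pi^-+h$.

Define $c(z)_e=\Delta_e\pi^-$ on links. On the last arc of the string (5.2), let $c(z)_e$ be the larger of $3\delta$ and the sum (5.3). Leave all other costs unchanged.

No link becomes cheaper, and the new costs sum to zero on each ring. The links therefore contribute exactly $\kappa$ to the norm. The last arcs contribute $\delta\nu(z)$. The claims about $e_i$ and integrality follow from the definition.

By construction, $\Delta_e\pi^\pm\le c(z)_e$ on every body arc, with equality on the rings. Also

$$
\pi^+_t-\pi^+_s=\delta,\qquad \pi^-_t-\pi^-_s=0.
$$

Hence a body flow costs at least $\delta$ if $\tau=1$, and at least 0 otherwise. By the definition of a switch, no feasible flow is cheaper than $x^0$. $\square$

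In the next lemma, $O(\eta)$ denotes a number of absolute value at most $C\eta$, where $C$ depends only on the switch.

**Lemma 5.3.** *Let $\tilde c\in\mathcal F(x^0)$ and $\eta=\|\tilde c-c\|-\kappa$. Then $\eta\ge0$, and the numbers $z_i=\tilde c_{e_i}/\delta$ satisfy every condition of the normal system up to $O(\eta)$. If $\eta=0$, then $\tilde c=c(z)$.*

**Proof.** Put $\theta=\tilde c-c$. Adding a directed cycle of the body to $x^0$ gives a feasible flow, so the body has no negative cycle under $\tilde c$. In particular, $\rho_i:=\tilde c(R_i)\ge0$. The original ring costs sum to $-\kappa$, and therefore

$$
\eta=\sum_i\rho_i+2\sum_{e\text{ on a ring}}(-\theta_e)^+ +\sum_{\text{other }e}|\theta_e|. \tag{5.4}
$$

The last sum includes the arcs of the switch. This proves $\eta\ge0$. It also shows that $\tilde c_e\ge-\eta$ on cross arcs.

Let $\operatorname{dist}$ denote distance in the body under $\tilde c$. Combine a shortest path from $s$ to $t$ with a flow of the switch that has $\tau=1$ and was cheapest under $c$. The result is feasible. By (5.4), the relative cost of its switch part is $-\delta+O(\eta)$. The same argument applies to $\tau=-1$. Optimality of $x^0$ thus gives, for a constant $C$,

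$$
\operatorname{dist}(s,t)\ge\delta-C\eta,\qquad \operatorname{dist}(t,s)\ge-C\eta. \tag{5.5}
$$

Define

$$
\pi^+_v=\operatorname{dist}(s,v),\qquad \pi^-_v=\operatorname{dist}(t,v)-\operatorname{dist}(t,s),\qquad h=\pi^+-\pi^-.
$$

The slacks $\sigma^\pm_e=\tilde c_e-\Delta_e\pi^\pm$ are nonnegative, and

$$
\Delta_eh=\sigma^-_e-\sigma^+_e. \tag{5.6}
$$

On $R_i$, each kind of slack sums to $\rho_i\le\eta$. Hence $h$ varies by at most $\eta$ on a ring. Let $H_i$ be its value at one node of $R_i$, choosing $s$ for $R_0$ and $t$ for $R_1$. Then

$$
H_0=0,\qquad H_1=\operatorname{dist}(s,t)+\operatorname{dist}(t,s)\ge\delta-2C\eta. \tag{5.7}
$$

Go once around the string (5.2), passing string arcs forwards and cross arcs backwards. The total change of $\pi^-$ is zero, so

$$
\sum_{\text{rising}}(\tilde c_e-\sigma^+_e-\Delta_eh)+\sum_{\text{falling}}(\tilde c_e-\sigma^-_e)-\sum_{\text{cross}}(\tilde c_e-\sigma^-_e)=0.
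$$

The string arcs have total cost $3\delta+O(\eta)$, and the slacks on cross arcs are $O(\eta)$. We obtain

$$
(H_{i_1}+H_{i_2}-H_{i_3}-H_{i_4})+3(H_1-\delta)+\sum_{\text{rising}}\sigma^+_e+\sum_{\text{falling}}\sigma^-_e+\sum_{\text{cross}}\tilde c_e=O(\eta). \tag{5.8}
$$

Add the two identities (5.8) that belong to one equation. The first brackets cancel. A constant number of terms remain, and each is bounded below by a constant multiple of $-\eta$. Each of them is therefore $O(\eta)$. Thus $H_1=\delta+O(\eta)$, and

$$
\sigma^+_e=O(\eta)\ \ (e\text{ rising}),\qquad \sigma^-_e=O(\eta)\ \ (e\text{ falling}),\qquad \tilde c_e=O(\eta)\ \ (e\text{ cross}). \tag{5.9}
$$

Returning to (5.8), we find that $H/\delta$ satisfies every equation (5.1) up to $O(\eta)$.

On a rising arc, (5.6) gives $\Delta_eh\ge-\sigma^+_e$. Apply this to the first and seventh arcs of a trivial string. It shows that $0\le H_i\le\delta$ holds up to $O(\eta)$.

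By (5.9), the following hold up to $O(\eta)$: $\Delta_e\pi^-=-\Delta_eh$ on rising arcs, and $\Delta_e\pi^-=0$ on cross arcs and on falling arcs other than the last. On the chosen trivial string of $z_i$, this gives

$$
\tilde c_{e_i}=\pi^-_{w_1''}-\pi^-_{w_3'}+\sigma^-_{e_i}=H_i+O(\eta).
$$

This proves the assertion about $z$.

Suppose finally that $\eta=0$. Then $z=H/\delta$ solves the system. By (5.4) and (5.9), only links have changed. By (5.5) and $H_1=\delta$, we have $\operatorname{dist}(t,s)=0$, so $\pi^-_s=\pi^-_t=0$.

The pin cycle has cost zero, so its slacks vanish and $\pi^-=0$ at all nodes $w_1''$. Hence $\pi^-$ is exactly the potential in the proof of Lemma 5.2. All ring slacks vanish as well, which gives $\tilde c=c(z)$. $\square$

Lemmas 4.1 and 5.1–5.3 together prove the main result.

**Theorem 5.4.** *Let $f$ be as in Section 2, and suppose that it is not M-convex. Then there is a positive integer $\delta$ with the following property. From any integer system $A\xi\le\beta$, $\xi\ge0$ with $n$ variables and size $N$, one can construct in $O(N)$ time an instance of $(\mathrm I_f)$, an integer $\kappa$ and arcs $a_1,\dots,a_n$ such that:*

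(a) *the network has $O(N)$ arcs, and its degrees and all entries of $b,c,l,u,x^0$ are bounded in absolute value by a constant depending only on $f$;*

(b) *the optimal value is at least $\kappa$, with equality if and only if the system is feasible;*

(c) *in the case of equality, the map $\tilde c\mapsto(2^N/\delta)(\tilde c_{a_1},\dots,\tilde c_{a_n})$ is a bijection from the set of optimal solutions onto $\{\xi\mid A\xi\le\beta,\ 0\le\xi\le2^N\}$.*

*In particular, every nonempty rational polytope is affinely isomorphic to the set of optimal solutions of an instance of $(\mathrm I_f)$.*

For the last statement, first translate the polytope into the nonnegative orthant. We can now complete the classification.

**Theorem 5.5.** *For a function $f$ as in Section 2, the following are equivalent:*

(i) *$f$ is M-convex;*

(ii) *every instance of $(\mathrm I_f)$ has an integer optimal solution;*

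(iii) *the optimal values of the solvable instances with $m$ arcs have denominators at most $2^{o(m)}$.*

*If these conditions fail, the following hold, even for instances whose entries are bounded by a constant:*

(a) *the decision version of $(\mathrm I_f)$ and the feasibility problem for integer linear systems in real variables reduce to each other in linear time;*

(b) *the decision version is P-complete under logarithmic space reductions;*

(c) *it is NP-hard if $\tilde c$ is required to be integer.*

**Proof.** Theorem 3.2 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. From now on, suppose that $f$ is not M-convex.

Consider the normal system

$$
v_0=z_1,\qquad v_j+v_j=v_{j-1}+z_0\quad(j=1,\dots,n),\qquad v_n+z_0=z_0+z_0.
$$

It has no solution, but the point $v_j=2^{-j}$ has total error $2^{-n}$. By Lemmas 5.2 and 5.3, the optimal value of the associated instance lies in $(\kappa,\ \kappa+\delta2^{-n}]$. Its denominator is therefore at least $2^n/\delta$, while $m=O(n)$. So (iii) fails.

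Statement (a) follows from Theorems 2.2 and 5.4.

For (b), membership in P follows from Theorem 2.2. We reduce from the circuit value problem [14], using $z_0$ and $z_1$ as the input values. A gate $v=\neg v'$ is written as $v+v'=z_1+z_0$. A gate $v=v'\wedge v''$ is written as

$$
v+g_1=v'+z_0,\qquad v+g_2=v''+z_0,\qquad v'+g_2=g_3+z_0,
$$

with new variables $g_1,g_2,g_3\in[0,1]$. For Boolean inputs, these equations are solvable and force the correct value of $v$. We also require the output to equal $z_1$. Both this system and its network can be produced in logarithmic space.

For (c), Lemmas 5.2 and 5.3 show that an integer adjustment of norm at most $\kappa$ exists exactly when the normal system has a solution with $\delta z$ integer. We reduce from positive one-in-three satisfiability [18].

For each Boolean variable, introduce $v_1,\dots,v_\delta$ with $v_{j+1}+z_0=v_j+v_1$. Then $v_\delta=\delta v_1$ can take exactly the values 0 and 1. A clause $v+v'+v''=1$ on such variables is written as $v+v'=g+z_0$ and $g+v''=z_1+z_0$. $\square$

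The failure of (iii) needs no complexity assumption. It excludes any formula that gives the optimal value as an integer combination of optimal values of integer circulation problems, divided by an integer of size $2^{o(m)}$.

Statement (b) also separates the inverse problem from the forward problem, unless all of P has fast randomized parallel algorithms. With bounded data, the forward problem reduces to a constant number of weighted matching problems with small weights, and these are in RNC [13].

## 6. Inverse assignment problems with one product term

By [19, Theorem 4.3], the ordinary inverse assignment problem is solved by one assignment computation. We now add a single product to the objective:

$$
(\mathrm{QAS})\qquad \min\Big\{\sum_{(i,j)\in\mathcal E}c_{ij}x_{ij}+x_{11}x_{22}\ \Big|\ x\text{ is an assignment using only pairs in }\mathcal E\Big\}.
$$

Here $\mathcal E$ contains the diagonal, $x^0$ is the identity assignment, and every $c_{ij}$ may be adjusted. The forward problem splits into four ordinary assignment problems.

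**Theorem 6.1.** *Feasibility of an integer linear system of size $N$ reduces in $O(N)$ time to the decision version of the $l_1$ inverse problem of (QAS), with $|\mathcal E|=O(N)$ and all $c_{ij}\in\{-5,-1,0,3\}$.*

**Proof.** Take an arc $(t,s)$ of cost $-1$ and an arc $(s,t)$ of cost 0, both with bounds $[0,1]$. Add the product of their flows to the objective. With $x^0=0$, this is a switch of strength 1. Attach the body of Section 5, and number the two switch arcs 1 and 2.

Index the rows and columns of an assignment problem by the arcs of this network. Allow the diagonal pairs, with cost $-1$ for $(1,1)$ and $(2,2)$ and cost 0 otherwise. Also allow $(e,e')$, with cost $c_e$, whenever $e'$ starts where $e$ ends. The degrees are bounded, so there are $O(N)$ pairs.

The arcs $e$ with $x_{ee}=0$ form a 0–1 circulation, and every such circulation arises in this way. Since

$$
(1-x_{11})(1-x_{22})=1-x_{11}-x_{22}+x_{11}x_{22},
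$$

the two objectives differ by a constant. Hence an adjustment $\theta$ of the network can be imitated by subtracting $\theta_e$ from $c_{ee}$.

For the converse we use the idea of [19, Lemma 4.2]. Given a feasible adjustment $\hat\theta$ of the assignment problem, put

$$
\theta_e=\max\{\hat\theta_{ee'}-\hat\theta_{ee}\mid e'\ne e,\ (e,e')\in\mathcal E\}.
$$

Relative to $x^0$, each circulation then costs at least as much as a corresponding assignment. So $\theta$ is feasible, and $\|\theta\|\le\|\hat\theta\|$.

The two inverse problems therefore have the same optimal value, and Lemmas 5.1–5.3 apply. $\square$

## 7. Restricted inverse flow problems

In a *restricted* inverse problem [19, Section 5], some costs cannot be changed. More generally, we may require $\underline c\le\tilde c\le\overline c$, where $\underline c\le\overline c$ and infinite bounds are allowed. We ask only whether such a vector exists in $\mathcal F(x^0)$, so the question does not depend on a norm. The decision version of the unweighted $l_\infty$ inverse problem is a special case.

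**Theorem 7.1.** *Let $f$ be as in Section 2.*

(a) *If $f$ is M-convex, the existence of $\tilde c\in\mathcal F(x^0)$ with $\underline c\le\tilde c\le\overline c$ is decided by one negative cycle test.*

(b) *Otherwise this question is equivalent in linear time to the feasibility problem for integer linear systems in real variables. This remains true when each cost is either fixed or free, and also for the decision version of the unweighted $l_\infty$ inverse problem.*

**Proof.** (a) By Lemma 3.1, such a vector exists exactly when some $\pi$ satisfies (3.2) and

$$
x^0_e<u_e\Rightarrow\Delta_e\pi\le\overline c_e,\qquad x^0_e>l_e\Rightarrow\Delta_e\pi\ge\underline c_e.
$$

This is a system of difference constraints.

(b) Lemma 2.1 reduces the question to a linear system. For the other direction, take the network of Section 5 and give all ring arcs the bounds $[-1,1]$. Let the link costs be free, and fix all other costs.

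Suppose that $z$ solves the normal system. Then $c(z)$ differs from $c$ only on links. It still makes $x^0$ optimal, because both potentials in Lemma 5.2 have zero slack on the rings.

Conversely, let $\tilde c$ be admissible. Define $\pi^\pm$ as in Lemma 5.3, but allow a ring arc $e$ also to be passed backwards at cost $-\tilde c_e$. Optimality of $x^0$ again excludes negative cycles and gives (5.5) with $\eta=0$. All ring slacks vanish, and only links have changed. The argument from (5.6) onwards therefore applies with $\eta=0$, and it yields a solution of the normal system.

For the $l_\infty$ norm, start from this instance and give the links cost 0. Replace each other arc $e$ by two parallel arcs:

- one with bounds $[l_e,x^0_e]$, prescribed flow $x^0_e$ and cost $c_e+5\delta$;
- one with bounds $[0,u_e-x^0_e]$, prescribed flow 0 and cost $c_e-5\delta$.

Consider a feasible adjustment of $l_\infty$ norm at most $5\delta$. The first arc then costs at least $c_e$, and its flow can only decrease. The second costs at most $c_e$, and its flow can only increase. Resetting both costs to $c_e$ therefore keeps $x^0$ optimal. This gives a solution of the restricted instance.

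Conversely, the link costs of $c(z)$ lie in $[-5\delta,5\delta]$. So every solution $z$ gives an adjustment of norm at most $5\delta$. The $l_\infty$ optimum is thus at most $5\delta$ exactly when the normal system is solvable. $\square$

## References

[1] R.K. Ahuja and J.B. Orlin, Inverse optimization, *Oper. Res.* **49** (2001) 771–783.

[2] K. Bérczi, L.M. Mendoza-Cadena and K. Varga, Inverse optimization problems with multiple weight functions, arXiv:2201.03078 (2022).

[3] D. Burton and Ph.L. Toint, On an instance of the inverse shortest paths problem, *Math. Programming* **53** (1992) 45–61.

[4] M. Cai and Y. Li, Inverse matroid intersection problem, *Math. Methods Oper. Res.* **45** (1997) 235–243.

[5] M. Cai, X. Yang and Y. Li, Inverse problems of submodular functions on digraphs, *J. Optim. Theory Appl.* **104** (2000) 559–575.

[6] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: *Proc. 63rd FOCS* (2022) 612–623.

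[7] J.A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optim.* **17** (2006) 806–821.

[8] M. Ding, R. Kyng and P. Zhang, Two-commodity flow is equivalent to linear programming under nearly-linear time reductions, arXiv:2201.11587 (2022).

[9] A. Frank and K. Murota, A discrete convex min-max formula for box-TDI polyhedra, arXiv:2007.03507 (2020).

[10] F. Gul and E. Stacchetti, Walrasian equilibrium with gross substitutes, *J. Econom. Theory* **87** (1999) 95–124.

[11] C. Heuberger, Inverse combinatorial optimization: a survey on problems, methods, and results, *J. Combin. Optim.* **8** (2004) 329–361.

[12] A. Itai, Two-commodity flow, *J. ACM* **25** (1978) 596–611.

[13] R.M. Karp, E. Upfal and A. Wigderson, Constructing a perfect matching is in random NC, *Combinatorica* **6** (1986) 35–48.

[14] R.E. Ladner, The circuit value problem is log space complete for P, *SIGACT News* **7** (1975) 18–20.

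[15] K. Murota, *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[16] K. Murota and A. Tamura, New characterizations of M-convex functions and their applications to economic equilibrium models with indivisibilities, *Discrete Appl. Math.* **131** (2003) 495–512.

[17] D. Průša and T. Werner, Universality of the local marginal polytope, *IEEE Trans. Pattern Anal. Mach. Intell.* **37** (2015) 898–904.

[18] T.J. Schaefer, The complexity of satisfiability problems, in: *Proc. 10th STOC* (1978) 216–226.

[19] J. Zhang and Z. Liu, Calculating some inverse linear programming problems, *J. Comput. Appl. Math.* **72** (1996) 261–273.
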